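# Complexity of Saddle-Point Problems with a Nonlinear Coupling of Full Rank and the Near-Optimality of the Damped Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bilinear coupling of full rank is known to replace strong convexity in the primal variable: the complexity of the saddle-point problem is then proportional to the condition number \(\chi\) of the coupling matrix. This paper treats the coupling \(\langle A(x),y\rangle\), where \(A:\mathbb R^n\to\mathbb R^n\) is nonlinear and has a \(\rho\)-Lipschitz Jacobian with singular values in \([\mu,L]\). The problem is equivalent to a uniformly nondegenerate system of nonlinear equations. Let \(\chi=L/\mu\) and \(H=\rho R/\mu^2\), where \(R\) bounds the initial residual. A standard method halves the residual with \(O(H)\) linearizations and \(O(\chi\sqrt H+H)\) Jacobian–vector products.

We prove that, in high dimension, both estimates are optimal up to a power of \(\log H\) if \(\chi\ge\sqrt H\), and up to a factor \(H^{o(1)}\) if \(\chi\) exceeds a fixed power of \(\log H\). The lower bound on linearizations holds for randomized methods that use derivatives of all orders. The term \(\chi\sqrt H\) is proved for deterministic methods. Some restriction on \(\chi\) is necessary: a randomized method is constructed with expected cost \(O(\chi H^{1-1/(650\chi^2)})\), which is sublinear in \(H\) for every fixed \(\chi\).

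**Keywords:** saddle-point problem, nonlinear coupling, nonlinear equations, Newton method, lower complexity bounds.

## 1. INTRODUCTION

One of the main questions in the theory of accelerated methods for saddle-point problems is when a nonlinear coupling costs no more than a bilinear one. Alkousa et al. [1] studied it for convex-concave problems with a composite structure. For strongly convex-strongly concave problems it has since been settled by Podlipnova et al. [2].

Bilinear problems have a second source of linear convergence. By [1, Lemma 1], if \(h\) is smooth and strongly convex, then \(\max_y\{\langle Ax,y\rangle-h(y)\}\) is smooth, and it is strongly convex on \((\operatorname{Ker}A)^\perp\). Thus a nondegenerate matrix replaces strong convexity in \(x\). Optimal methods that use this effect are given in [3].

We ask what happens when the matrix is replaced by a nonlinear map whose Jacobian obeys the same bounds. The saddle point remains unique and stable, and linear convergence survives [4], although convexity in \(x\) is lost. We show that the bilinear complexity does not survive, and we determine the price of the nonlinearity up to the factors stated in the abstract. The same theorems answer a classical question about nonlinear equations: how far the global estimate for the damped Newton method can be improved.

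Section 2 states the problem, and Section 3 reviews the known estimates. Section 4 contains the main results, and Section 5 the construction behind the lower bounds. Section 6 describes the randomized method. The lemmas are proved in the appendices.

## 2. PROBLEM STATEMENT

Consider the problem
$$
\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^n}\ S(x,y):=\langle A(x),y\rangle-h(y), \tag{1}
$$
where \(h\) is a known differentiable convex function. Norms are Euclidean or spectral, and logarithms are to base 2. Put \(\Phi(x)=A(x)-\nabla h(0)\). We assume that, for all \(x,x',d\),
$$
\mu\|d\|\le\|\Phi'(x)d\|\le L\|d\|,\qquad
\|\Phi'(x)-\Phi'(x')\|\le\rho\|x-x'\|,\qquad
\|\Phi(0)\|\le R. \tag{2}
$$

By Hadamard's theorem, \(\Phi\) is a diffeomorphism of \(\mathbb R^n\) with a \(1/\mu\)-Lipschitz inverse. Let \(x^*\) be its zero. Then \((x^*,0)\) is the only stationary point of \(S\). It is a saddle point, since \(S(x^*,y)\le S(x^*,0)=S(x,0)\).

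We call \(x\) an *\(\varepsilon\)-solution* if \(\|\Phi(x)\|\le\varepsilon R\). If \(h\) is \(\mu_y\)-strongly convex and \(L_y\)-smooth, the primal gap in (1) lies between \(\|\Phi(x)\|^2/(2L_y)\) and \(\|\Phi(x)\|^2/(2\mu_y)\).

Up to a rescaling of \(x\) and \(\Phi\), the class (2) depends on two numbers:
$$
\chi=\frac L\mu,\qquad H=\frac{\rho R}{\mu^2}.
$$
The second is the parameter of the Newton–Kantorovich theory. We assume that \(H\ge2\) and \(0<\varepsilon\le1/2\).

Two oracles are considered.

- The *first-order oracle* receives \((x,d,y)\) and returns \(\Phi(x)\), \(\Phi'(x)d\) and \(\Phi'(x)^{\mathrm T}y\). In particular, it provides \(\nabla S(x,y)\).
- The *local oracle* receives \(x\) and returns the germ of \(\Phi\) at \(x\). In particular, it provides the full Jacobian and all higher derivatives that exist.

A method may query arbitrary points and must work in every dimension. In the lower bounds, a randomized method must succeed with probability at least \(1/2\) on each problem.

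## 3. KNOWN ESTIMATES

For affine \(\Phi\) and \(\chi\ge2\), the deterministic first-order complexity is \(\Theta(\chi\log(1/\varepsilon))\) [5].

For nonlinear \(\Phi\), Hamiltonian gradient descent [4] minimizes \(\|\nabla S\|^2\). If \(h\) is linear and the method starts at \(y=0\), it is gradient descent for \(\|\Phi\|^2/2\). This function satisfies the Polyak–Łojasiewicz inequality with constant \(\mu^2\), and its curvature on the initial sublevel set is at most \(L^2+\rho R\). The resulting estimate is
$$
O\big((\chi^2+H)\log(1/\varepsilon)\big). \tag{3}
$$

The modified Gauss–Newton method [6] and the damped Newton method [7] reach the region of fast convergence in \(O(H)\) steps. Solving the auxiliary problems by the fast gradient method, in the spirit of [8], gives the following scheme.

**Algorithm 1.** Inexact Levenberg–Marquardt method.

1: \(x^0=0\).
2: **for** \(k=0,1,2,\dots\) **do**
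3: Set \(\lambda_k=\max\{\rho\|\Phi(x^k)\|,\mu^2\}\) and \(Q_k(d)=\|\Phi(x^k)+\Phi'(x^k)d\|^2+\lambda_k\|d\|^2\).
4: By the fast gradient method started at \(0\), find \(d^k\) with \(Q_k(d^k)\le\frac12(Q_k(0)+\min Q_k)\).
5: \(x^{k+1}=x^k+d^k\).
6: **end for**

We claim no novelty for the next estimate. It is the one that we show to be nearly optimal.

**Theorem 1.** *Under (2), Algorithm 1 finds an \(\varepsilon\)-solution using \(O(H+\log(1/\varepsilon))\) linearization points and*
$$
O\big(\chi\sqrt H+H+\chi\log(1/\varepsilon)\big) \tag{4}
$$
*calls of the first-order oracle.*

**Proof.** Put \(R_k=\|\Phi(x^k)\|\). We have
$$
\min Q_k\le\frac{\lambda_kR_k^2}{\lambda_k+\mu^2}\le R_k^2\Big(1-\frac{\mu^2}{2\lambda_k}\Big).
$$
Since \(\lambda_k\ge\rho R_k\), it follows that
$$
R_{k+1}\le\|\Phi(x^k)+\Phi'(x^k)d^k\|+\frac\rho2\|d^k\|^2
\le\frac{R_k^2+Q_k(d^k)}{2R_k}\le R_k\Big(1-\frac{\mu^2}{8\lambda_k}\Big).
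$$
Line 4 costs \(O(1+L/\sqrt{\lambda_k})\) calls.

While \(\rho R_k/\mu^2>1\), this quantity decreases by at least \(1/8\) per step. There are at most \(8H\) such steps, and at the \(i\)th of them from the end the quantity is at least \(i/8\). Their total cost is \(\sum_{i\le8H}O(1+\chi/\sqrt i)=O(H+\chi\sqrt H)\). Each later step costs \(O(\chi)\) and multiplies the residual by at most \(7/8\). ∎

The closest lower bounds that we know concern other classes. The chain of Carmon et al. [9] has a gradient bounded away from zero until its last coordinate is reached. It can be used to obtain a bound of order \(H\) for a single equation in many unknowns, but such a problem is far from being uniquely solvable. Yue, Fang and Lin [10] excluded acceleration for general Polyak–Łojasiewicz functions, without requiring a representation through an invertible map. Su, Zhang and Zhao [11] study stationary points of functions with a uniformly nondegenerate Hessian, where the Jacobian is symmetric. We know of no earlier lower bound for the class (2) that grows with \(H\).

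## 4. MAIN RESULTS

Below, \(c_0\), \(C\) and \(H_0\) denote positive absolute constants.

**Theorem 2.** *Let \(\chi\ge\sqrt H\). To find a \(1/2\)-solution of every problem satisfying (2),*

*(a) a deterministic method needs at least \(c_0\chi\sqrt H/\log^CH\) calls of the first-order oracle;*

*(b) a randomized method needs at least \(c_0H/\log^CH\) calls of the local oracle.*

In this range, Algorithm 1 is therefore optimal in both counts simultaneously, up to logarithms. The next theorem shows that the term \(H\) persists for very well conditioned maps.

**Theorem 3.** *Let \(H\ge H_0\) and \(\chi\ge\log^CH\). To find a \(1/2\)-solution of every problem satisfying (2), a randomized method needs at least \(H^{1-C/\log\log H}\) calls of the local oracle.*

For bounded \(\chi\) this conclusion is false.

**Theorem 4.** *There is a randomized method that, under (2), finds an \(\varepsilon\)-solution with probability one. Its expected number of first-order calls is*
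$$
O\big(\chi H^{1-1/(650\chi^2)}+\chi\log(1/\varepsilon)\big).
$$

Theorems 1–3 and the affine lower bound [5] give the following statement.

**Corollary 1.** *For \(H\ge H_0\) and \(\chi\ge\log^CH\), the deterministic first-order complexity of (1), (2) is at most (4) and at least*
$$
c_0\Big[(\chi\sqrt H+H)\,H^{-C/\log\log H}+\chi\log(1/\varepsilon)\Big].
$$

We also obtain a necessary and sufficient condition of the kind sought in [1].

**Corollary 2.** *Along any sequence of parameters with \(\chi\to\infty\), the deterministic first-order complexity of halving the residual has the bilinear order \(O(\chi)\) if and only if \(H\) stays bounded.*

Sufficiency follows from Theorem 1. For necessity, apply Theorem 2(a) to the subclass with \(\min\{H,\chi^2\}\) in place of \(H\).

Finally, take \(H=\chi^2\) in Theorem 2(b). It shows that the linear dependence on \(\chi^2+H\) in (3) cannot be improved by more than logarithms, even with derivatives of all orders.

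## 5. THE HARD PROBLEMS AND PROOFS OF THE LOWER BOUNDS

We need a map that reveals its coordinates one at a time and is nevertheless well conditioned at every point. In our construction, one distinguished equation is handed from each variable to the next through a binary tree of plane maps, which we call *gates*. The gates are designed so that their distortions add along the tree instead of multiplying.

### 5.1. Gates

Fix a nondecreasing function \(\alpha\in C^\infty(\mathbb R)\) with \(\alpha=0\) on \((-\infty,0]\), \(\alpha=1\) on \([1,\infty)\), and \(\alpha'\le2\). For \(s,\ell>0\), put
$$
\theta_{s,\ell}(t)=1-\alpha\Big(\frac{|t|-s}{\ell}\Big),\qquad
\Theta_{s,\ell}(t)=\int_0^t\theta_{s,\ell}(t')\,dt'.
$$
The function \(\Theta_{s,\ell}\) equals \(t\) for \(|t|\le s\), has zero derivative for \(|t|\ge s+\ell\), and satisfies \(|\Theta_{s,\ell}|\le s+\ell\).

A gate has parameters \(r>0\), \(a\ge1\) and \(\ell\ge8a\), and maps \((u,v)\) to \((c,w)\). Put
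$$
\sigma=\Theta_{a,a},\qquad p(u,v)=\Theta_{r+\ell,\ell}(u)-\theta_{r,\ell}(u)\sigma(v).
$$
The first output of a *narrow* gate is
$$
c=v+p(u,v).
$$
The first output of a *wide* gate is
$$
c=v+\theta_{2a,a}(v)\,p(u,v)+(1-\theta_{2a,a}(v))(r+3\ell)\operatorname{sign}v.
$$
In both cases, the second output is
$$
w=\sigma(v)-u+\Theta_{r+2\ell,\ell}(c).
$$
These functions are smooth in \((u,v,r)\). Directly from the definitions,
$$
(c,w)=(u,v)\quad\text{if }|u|\le r,\ |v|\le a, \tag{5}
$$
and, everywhere,
$$
|c-v|\le r+3\ell. \tag{6}
$$

Write \(c_u,c_v\) for the partial derivatives of \(c\).

**Lemma 1.** *The Jacobian of a gate with respect to \((u,v)\) is invertible, and the norm of its inverse is bounded by an absolute constant. Let \((U,V)\) be the derivative of \((u,v)\) with respect to \(c\) at fixed \(w\) and \(r\). Then:*

*(i) \(|U|\le2\) and \(|V|\le1\); if \(|u|\le r\), then \(|U|\le1\);*

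*(ii) for a narrow gate with \(|u|\le r\), we have \(U^2+V^2\le1\);*

*(iii) if \(|c|\ge r+3\ell\) and \(|v|\ge3a\), then \((U,V)=(0,1)\);*

*(iv) for a narrow gate, \(0\le c_u\le1+4a/\ell\) and \(0\le c_v\le1\);*

*(v) for a wide gate, \(0\le c_u\le1\) if \(|u|\le r\), and \(0\le c_v\le1\) if \(|v|\le a\).*

### 5.2. The tree

Take an ordered binary tree with leaves \(1,\dots,N\), and an integer \(m\ge1\). Leaf \(j\) carries a vector \(z_j\in\mathbb R^m\). The coordinates \((j,i)\) of \(x=(z_1,\dots,z_N)\) are ordered lexicographically.

Each leaf contains a linear chain. The idea of inserting linear chains into a nonlinear one comes from the lower bounds for nonconvex-strongly concave problems [12, 13]. Put \(\zeta_1=\zeta_m=1\) and \(\zeta_i=m^{-1/2}\) for \(1<i<m\). For \(z\in\mathbb R^m\), define
$$
(Bz)_i=\sqrt{Nm}\,\Big(\frac{z_i}{\zeta_i}-\frac{z_{i-1}}{\zeta_{i-1}}\Big),\qquad i=2,\dots,m.
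$$
For \(m=1\) the matrix \(B\) has no rows. We have \(\|\zeta\|^2\le3\) and \(\|B\|\le2m\sqrt N\). The Cauchy–Schwarz inequality gives \(|z_i/\zeta_i-z_1|\le\|Bz\|/\sqrt N\), so
$$
|z_1-z_m|\le\frac{\|Bz\|}{\sqrt N},\qquad
\|z\|\le\sqrt3\,\big(|z_1|+\|Bz\|\big). \tag{7}
$$
We write \(Bx=(Bz_1,\dots,Bz_N)\).

Every node \(I\) has a *signal* \(c_I(x)\) and a *threshold* \(s_I(x)\). At leaf \(j\),
$$
c_j=z_{j,1},\qquad s_j=1+\sqrt{1+(z_{j,1}-z_{j,m})^2}.
$$
An internal node \(I\) with left child \(I'\) and right child \(I''\) applies a gate with
$$
u=c_{I'},\qquad v=c_{I''},\qquad r=s_{I'}
$$
and with constant parameters \(a_I,\ell_I\). Its outputs are \(c_I,w_I\), and its threshold is
$$
s_I=s_{I'}+s_{I''}+4\ell_I.
$$

Call a node *small* at \(x\) if \(|c_I|<s_I\), and *large* otherwise. By (6),
$$
I\text{ is large}\ \Longrightarrow\ |c_I|\ge r+3\ell_I\ \text{ and }\ |c_{I''}|\ge s_{I''}+\ell_I. \tag{8}
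$$
In particular, a node whose last leaf is small is itself small.

Let \(s_*\) be the threshold of the root at \(x=0\), and put \(T=4s_*\). Define \(\Phi:\mathbb R^{Nm}\to\mathbb R^{Nm}\) as follows.

- Component \((1,1)\) is \(c_{\rm root}-T\).
- For \(j\ge2\), component \((j,1)\) is \(w_I\), where \(I\) is the unique node whose right child begins with leaf \(j\).
- For \(i\ge2\), component \((j,i)\) is \((Bz_j)_i\).

This map is smooth, and \(\|\Phi(0)\|=T\). We use two trees.

*The narrow tree* is the complete binary tree of depth \(k\ge0\), so \(N=2^k\). A node with \(n_I\) leaves has a narrow gate with \(a_I=n_I\) and \(\ell_I=8kn_I\). Here \(s_*=(2+32k^2)N\). Put \(K=k+2\).

*The wide tree* has integer parameters \(D\ge2\) and \(k\ge1\), and uses \(m=1\), so all thresholds are constant. A tree of rank 0 is a leaf. A tree of rank \(i+1\) is obtained from a tree of rank \(i\) by attaching \(D-1\) further copies one after another, each as the right child of a new root. We take rank \(k\), so \(N=D^k\). All gates are wide, with \(a_I=s_{I''}\) and \(\ell_I=8a_I\). Then \(s_I=s_{I'}+33s_{I''}\). Consequently \(s_*\le2(33D)^k\), and \(r/a\le33D\) at every gate. Put \(K=Dk\).

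Both trees have depth at most \(K\).

**Lemma 2.** *For both trees and all \(x\),*
$$
\|\Phi'(x)^{-1}\|\le K^C,\qquad\|\Phi''(x)\|\le K^C.
$$
*Moreover, \(\|\Phi'(x)\|\le K^Cm\sqrt N\) for the narrow tree, and \(\|\Phi'(x)\|\le K^C\) for the wide tree.*

**Lemma 3.** *(a) Suppose that leaf \(j\) is small at \(x\) and that \(|z_{j',1}|<1\) for all \(j'>j\). Then, near \(x\), component \((j',1)\) of \(\Phi\) equals \(z_{j',1}\) for every \(j'>j\). The components \((j',1)\) with \(j'\le j\) depend, near \(x\), only on the coordinates up to \((j,1)\).*

*(b) If \(|z_{N,m}|<1\), then \(|c_{\rm root}(x)|<s_*+\|Bx\|\) and \(\|\Phi(x)\|>T/2\).*

The passage to arbitrary methods uses resisting and random rotations, as in [5, 9]. The usual compression of large queries [9] would destroy nondegeneracy, so we replace it by a homogenization.

**Lemma 4.** *Suppose that the map above satisfies (2) with constants \(\mu_0\le1\le L_0\), \(\rho_0>0\) and \(R=T\).*

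*(a) A deterministic method needs at least \(Nm\) first-order calls to find a \(1/2\)-solution on the class with constants \((\mu_0,L_0,\rho_0,T)\).*

*(b) If \(m=1\), a randomized method needs at least \(N\) local calls to find a \(1/2\)-solution on the class with constants \((\mu_0/2,2L_0,2\rho_0,T)\).*

### 5.3. Proofs of Theorems 2 and 3

Rescaling preserves \(\chi\) and \(H\), and increasing either parameter enlarges the class. It therefore suffices to choose trees for which the classes in Lemma 4 have parameters at most \(\chi\) and \(H\).

**Proof of Theorem 2.** For the narrow tree, Lemma 2 bounds these parameters by \(K^{C_1}m\sqrt N\) and \(K^{C_1}N\), with an absolute constant \(C_1\). Put \(\Lambda=(2+\log H)^{C_1}\).

Suppose that \(H\ge\Lambda^2\), and let \(N\) be the largest power of two not exceeding \(H/\Lambda^2\). Then \(K^{C_1}\le\Lambda\) and \(\Lambda\sqrt N\le\sqrt H\le\chi\). Taking \(m=1\) proves (b). Taking \(m=\lfloor\chi/(\Lambda\sqrt N)\rfloor\) gives
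$$
Nm\ge\frac{\chi\sqrt N}{2\Lambda}\ge\frac{\chi\sqrt H}{3\Lambda^2},
$$
which proves (a).

If \(H<\Lambda^2\), then \(H\) is bounded by an absolute constant. At least one call is always needed, which proves (b), and also (a) for bounded \(\chi\). For large \(\chi\), take \(k=0\) and \(m\) proportional to \(\chi\). The map \(\Phi\) is then affine, so Lemma 4(a) applies with any \(\rho_0>0\). ∎

**Proof of Theorem 3.** For the wide tree, the parameters are at most \((Dk)^{C_1}\) and \((Dk)^{C_1}(33D)^k\). Take \(D=\lceil\log H\rceil\), and let \(k\) be the largest integer with \(D^{2C_1}(33D)^k\le H\).

For large \(H\) we have \(1\le k\le D\). The two parameters are then at most \(D^{2C_1}\le\chi\) and \(H\). By the maximality of \(k\),
$$
N=D^k\ge\Big(\frac{H}{33D^{2C_1+1}}\Big)^{1-\log33/\log(33D)}\ge H^{1-C/\log\log H}.
$$
It remains to apply Lemma 4(b). ∎

## 6. A FASTER METHOD FOR A BOUNDED CONDITION NUMBER

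Rescale so that \(\mu=\rho=1\). Then \(L=\chi\) and \(R=H\).

The preimage of a segment under \(\Phi\) is a Lipschitz curve. Such a curve is nearly affine at most locations and scales, which is the principle behind Jones's work on rectifiable curves [14]. Extrapolation at a randomly chosen scale therefore predicts the curve well. Put
$$
q=\lceil64\chi^2\rceil,\qquad E_*=16\chi\,2^q.
$$

**Algorithm 2.** The procedure \(\operatorname{Solve}(x,b)\), which returns \(x'\) with \(\|\Phi(x')-b\|\le1\).

1: Compute \(E=\|\Phi(x)-b\|\).
2: If \(E\le E_*\), apply Algorithm 1 to \(\Phi-b\) from \(x\) until the residual is at most 1, and return the result.
3: Draw \(j\) uniformly from \(\{0,\dots,q-1\}\). Set \(M=2^j\), \(x_0=x\), and \(b_i=\Phi(x)+\frac{i}{2M}(b-\Phi(x))\).
4: **for** \(i=0,2,\dots,2M-2\) **do**
5: \(x_{i+1}=\operatorname{Solve}(x_i,b_{i+1})\).
6: \(x_{i+2}=\operatorname{Solve}(2x_{i+1}-x_i,\,b_{i+2})\).
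7: **end for**
8: Return \(x_{2M}\).

**Proof of Theorem 4.** Consider a call with \(E>E_*\). The curve
$$
\Gamma(t)=\Phi^{-1}\big((1-t)\Phi(x)+tb\big),\qquad 0\le t\le1,
$$
is \(E\)-Lipschitz. Let \(W_j\) be \(2^j\) times the sum of the squared norms of its increments over the dyadic intervals of length \(2^{-j}\). Then \(0\le W_j\le E^2\).

For each such interval \(P\), let \(\Delta_P\) be the difference between the increments over its two halves. The parallelogram identity and the Cauchy–Schwarz inequality give
$$
W_{j+1}-W_j=2^j\sum_P\|\Delta_P\|^2\ge\Big(\sum_P\|\Delta_P\|\Big)^2.
$$
Averaging over \(j\), we obtain \(\mathbb E\sum_P\|\Delta_P\|\le E/\sqrt q\).

Each returned point \(x_i\) is within distance 1 of \(\Gamma(i/(2M))\). The initial residual in line 5 is at most \(E/(2M)+1\). In line 6 it is at most \(\chi(\|\Delta_P\|+3)\), where \(P\) is the corresponding interval. Hence the initial residuals \(E_i\) of the immediate subcalls satisfy
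$$
\mathbb E\sum_iE_i\le\frac E2+\frac{\chi E}{\sqrt q}+2\chi\,2^q\le\frac34E.
$$

There are at most \(2^q\) immediate subcalls. With \(\gamma=1-1/(10q)\), concavity gives
$$
\mathbb E\sum_iE_i^\gamma\le2^{q(1-\gamma)}(3E/4)^\gamma\le0.9E^\gamma.
$$
Summing over the generations of calls made by \(\operatorname{Solve}(0,0)\), we find that the expected sum of \(E^\gamma\) over all calls is at most \(10H^\gamma\).

Since \(E_*\le2^{2q}\), we have \(E_*^{1-\gamma}\le2\). A call with \(E>E_*\) has at most \(2^q\le E_*\le2E^\gamma\) immediate subcalls. The expected number of calls is therefore \(O(H^\gamma)\), and the procedure terminates almost surely.

By the proof of Theorem 1, a call with \(E\le E_*\) costs \(O(\chi(1+E))=O(\chi(1+E^\gamma))\). The expected total cost is thus \(O(\chi H^\gamma)\). From the returned point, Algorithm 1 reaches an \(\varepsilon\)-solution in \(O(\chi\log(1/\varepsilon))\) further calls. Finally, \(10q\le650\chi^2\). ∎

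## 7. CONCLUSIONS

For a nonlinear coupling of full rank, the bilinear cost \(\chi\) of halving the residual becomes \(\chi\sqrt H+H\). This estimate is optimal up to \(H^{o(1)}\) whenever \(\chi\ge\log^CH\). In the same range, neither randomization nor higher derivatives can reduce the exponent in the \(O(H)\) estimate for the damped Newton method.

The results have the following limits. The lower bounds require high dimension, and the term \(\chi\sqrt H\) is proved only for deterministic methods. For fixed \(\chi\), Theorem 4 shows that the randomized exponent of \(H\) is less than one, but we do not determine it. Also, the Hessian of \(S\) is not bounded uniformly in \(y\). Our theorems therefore do not determine the complexity for functions whose Hessian is bounded and uniformly nondegenerate on the whole space.

## APPENDICES

### A1. PROOF OF LEMMA 1

Put \(\tau=\theta_{r+2\ell,\ell}(c)\in[0,1]\), \(\sigma'=\sigma'(v)\in[0,1]\), and \(\Delta=c_u\sigma'+c_v\). At fixed \(r\),
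$$
dc=c_u\,du+c_v\,dv,\qquad dw=\sigma'dv-du+\tau\,dc.
$$
If \(\Delta\ne0\), this gives
$$
dv=\frac{(1-\tau c_u)\,dc+c_u\,dw}{\Delta},\qquad du=\sigma'dv+\tau\,dc-dw. \tag{A1}
$$
Thus \(V=(1-\tau c_u)/\Delta\) and \(U=\tau+\sigma'V\).

Next,
$$
p_u=\theta_{r+\ell,\ell}(u)-\theta'_{r,\ell}(u)\sigma(v).
$$
This equals 1 for \(|u|\le r\). It differs from 1 by at most \(4a/\ell\le1/2\) for \(r\le|u|\le r+\ell\), and it lies in \([0,1]\) otherwise. For a narrow gate, \(c_u=p_u\). For a wide gate, \(c_u=\theta_{2a,a}(v)p_u\).

For a narrow gate, and also for a wide gate with \(|v|\le2a\), we have \(c_v=1-\theta_{r,\ell}(u)\sigma'\). This proves (iv) and (v), and shows that always \(0\le c_u\le3/2\).

It remains to consider three cases.

*Case 1: \(|v|\ge2a\).* Here \(\sigma'=0\). For a narrow gate, \(c_v=1\). For a wide gate,
$$
c_v=1+\theta'_{2a,a}(v)\big(p-(r+3\ell)\operatorname{sign}v\big)\ge1,
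$$
because \(|p|\le r+3\ell\). Equality holds if \(|v|\ge3a\). Hence \(\Delta\ge1\), \(U=\tau\), and \(|V|\le1\). For a narrow gate with \(|u|\le r\), we get \((U,V)=(\tau,1-\tau)\). Under the assumptions of (iii), \(\tau=0\) and \((U,V)=(0,1)\).

*Case 2: \(|v|<2a\) and \(|u|\le r+\ell\).* Here \(c=u+v-\theta_{r,\ell}(u)\sigma(v)\). Thus \(|c|\le|u|+|v|\le r+2\ell\) and \(\tau=1\). Moreover,
$$
\Delta\ge1+\sigma'(c_u-1)\ge1/2.
$$
Therefore \(|V|=|1-c_u|/\Delta\le1\). If \(|u|\le r\), then \((U,V)=(1,0)\).

*Case 3: \(|v|<2a\) and \(|u|>r+\ell\).* Here \(c_v=1\) and \(c_u\in[0,1]\). Hence \(\Delta\ge1\) and \(V\in[0,1]\).

In all cases \(\Delta\ge1/2\) and \(|U|\le1+|V|\le2\). Together with (A1), this proves the remaining assertions. ∎

### A2. PROOF OF LEMMA 2

The functions \(c_I,w_I,s_I\) depend only on the variables below \(I\). In particular, nodes of equal depth involve disjoint sets of variables.

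**The inverse Jacobian.** Fix \(x\). Define vectors \(\xi_I\in\mathbb R^N\) by \(\xi_j=e_j\) at the leaves and
$$
\xi_I=U_I\xi_{I'}+V_I\xi_{I''}
$$
at the internal nodes. By (8) and Lemma 1(iii), \(\|\xi_I\|=1\) at every large node. We claim that
$$
\|\xi_I\|^2\le\max\{\|\xi_{I'}\|^2,\|\xi_{I''}\|^2\}+4. \tag{A2}
$$

The two vectors on the right have disjoint supports. If \(I'\) is large, use \(|U_I|\le2\) and \(|V_I|\le1\). If \(I'\) is small and \(I''\) is large, use \(|U_I|,|V_I|\le1\). If both are small, then \(U_I^2+V_I^2\le1\). For a narrow gate this is Lemma 1(ii). For a wide gate it follows from (5), since \(a_I=s_{I''}\). This proves (A2), and so \(\|\xi_I\|\le\sqrt{1+4K}\) at every node.

Now take any differential \(dx\), and let \(d\Phi=\Phi'(x)dx\). Write \(r_I=s_{I'}\), and let \(dx_I\) be the part of \(dx\) below \(I\). By (7),
$$
|dr_I|\le\sum_{j\in I'}|dz_{j,1}-dz_{j,m}|\le\|B\,dx_I\|.
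$$
In the wide tree \(dr_I=0\). In the narrow tree, the derivatives of both gate outputs with respect to \(r\) are bounded by an absolute constant. Lemma 1 therefore gives
$$
dc_{I'}=U_I\,dc_I+\beta_I',\qquad dc_{I''}=V_I\,dc_I+\beta_I'',
$$
where \(|\beta_I'|+|\beta_I''|=O(|dw_I|+\|B\,dx_I\|)\). Substituting from the root downward, we obtain
$$
(dz_{j,1})_{j=1}^N=\xi_{\rm root}\,dc_{\rm root}+\sum_I\big(\beta_I'\xi_{I'}+\beta_I''\xi_{I''}\big).
$$

The summands of equal depth have disjoint supports, so their sum has norm \(O(\sqrt K)\|d\Phi\|\). Summing over depths and using the second inequality in (7), we get \(\|dx\|=O(K^{3/2})\|d\Phi\|\). Since the Jacobian is square, this bounds its inverse.

**Derivatives in the narrow tree.** The first derivatives of a gate in \((u,v,r)\) are \(O(1)\). Its second derivatives are \(O(1/a_I)=O(1/n_I)\). Also,
$$
\|\nabla r_I\|\le\sqrt{n_I},\qquad\|\nabla^2r_I\|\le2.
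$$
By Lemma 1(iv),
$$
\|\nabla c_I\|\le\Big(1+\frac1{2k}\Big)\big(\|\nabla c_{I'}\|^2+\|\nabla c_{I''}\|^2\big)^{1/2}+O(\sqrt{n_I}).
$$
Since \((1+1/(2k))^k\le2\), induction gives \(\|\nabla c_I\|=O(K\sqrt{n_I})\).

The matrix \(c_u\nabla^2c_{I'}+c_v\nabla^2c_{I''}\) is block diagonal. The other terms of the chain rule have norm \(O(1+K^2n_I/a_I)=O(K^2)\). Hence
$$
\|\nabla^2c_I\|\le\Big(1+\frac1{2k}\Big)\max\{\|\nabla^2c_{I'}\|,\|\nabla^2c_{I''}\|\}+O(K^2).
$$
Thus \(\|\nabla^2c_I\|=O(K^3)\). One more application of the chain rule gives \(\|\nabla w_I\|=O(K\sqrt N)\) and \(\|\nabla^2w_I\|=O(K^3)\).

**Derivatives in the wide tree.** Since \(a\ge1\), \(\ell=8a\) and \(r/a\le33D\), the first derivatives of a gate are \(O(D)\), and its second derivatives are \(O(D^2)\).

By (8), the signal of a large node locally equals the signal of its right child plus a constant, and that child is large too. A large signal therefore has a gradient of norm one and a zero Hessian.

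At any gate, at most one small child has a nonzero coefficient in \(dc=c_u\,du+c_v\,dv\), and this coefficient lies in \([0,1]\). This follows from (5) if both children are small, and from Lemma 1(v) otherwise. Consequently,
$$
\|\nabla c_I\|\le\max\{\|\nabla c_{I'}\|,\|\nabla c_{I''}\|\}+O(D),
$$
so all signals have gradients of norm \(O(DK)\). In the same way,
$$
\|\nabla^2c_I\|\le\max\{\|\nabla^2c_{I'}\|,\|\nabla^2c_{I''}\|\}+O(D^4K^2).
$$
Since \(D\le K\), the first two derivatives of every \(c_I\), and hence of every \(w_I\), are bounded by a fixed power of \(K\).

**Passage to \(\Phi\).** Suppose that scalar functions depend on disjoint groups of variables, and that their first, or second, derivatives are bounded by \(M\). Then the corresponding derivative of the vector formed by these functions is also bounded by \(M\). Apply this to the outputs \(w_I\) at each of the at most \(K\) depths. Adding the root signal and the linear map \(B\) proves the lemma. ∎

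### A3. PROOF OF LEMMA 3

(a) The assumptions define an open set, on which all leaves \(j,\dots,N\) are small. Call a gate *late* if its right child begins after leaf \(j\). The left child of a late gate ends with a small leaf, so it is small by (8).

By (5) and induction on height, a node all of whose leaves come after \(j\) has the same signal as its first leaf. Every late gate therefore has \(|u|<r\) and \(|v|<1\le a\). It acts as the identity, independently of \(r\). This gives the assertion about the components with \(j'>j\).

If a gate is not late, its left child consists of leaves before \(j\). Its parameter \(r\) depends only on those leaves, and its right child begins at or before \(j\). By induction on height, the signal of every node that begins at or before \(j\) depends only on the coordinates up to \((j,1)\). The same is then true of the output \(w\) of every gate that is not late. This proves (a).

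(b) If \(|z_{N,m}|<1\), then \(|z_{N,1}|<1+|z_{N,1}-z_{N,m}|\le s_N\). The last leaf is small, and so is the root. By (7),
$$
|c_{\rm root}|<s_{\rm root}\le s_*+\sum_j|z_{j,1}-z_{j,m}|\le s_*+\|Bx\|.
$$
It follows that
$$
\|\Phi(x)\|\ge\frac{|c_{\rm root}-T|+\|Bx\|}{\sqrt2}>\frac{3s_*}{\sqrt2}>\frac T2.\qquad∎
$$

### A4. PROOF OF LEMMA 4

Let \(O\) be an \(n\times Nm\) matrix with orthonormal columns \(o_1,o_2,\dots\). The map
$$
\Phi_O(x)=O\,\Phi(O^{\mathrm T}x)+(I-OO^{\mathrm T})x
$$
satisfies (2) with the same constants as \(\Phi\).

**(a)** Let \(1\le t\le Nm\), and let \(x,d,y\in\mathbb R^{Nm}\) be supported on the first \(t-1\) coordinates. The leaf containing coordinate \(t\) has last coordinate zero, so it is small. All later leaves are zero. Each component given by \(B\) involves only its own coordinate and the preceding one. By Lemma 3(a), the vectors
$$
\Phi(x),\qquad\Phi'(x)d,\qquad\Phi'(x)^{\mathrm T}y
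$$
are therefore supported on the first \(t\) coordinates.

Take \(n=4Nm\), and consider a method making fewer than \(Nm\) calls. Treat its output as one more query. After query \(t\) is submitted, choose \(o_t\) orthogonal to the earlier columns and to all vectors in queries \(1,\dots,t\). Choose any remaining columns orthogonal to all queries.

By the preceding paragraph, the answer of \(\Phi_O\) to query \(t\) is determined by \(o_1,\dots,o_t\). The answers are thus consistent with the final matrix \(O\). The output is orthogonal to \(o_{Nm}\), so its residual exceeds \(T/2\) by Lemma 3(b).

**(b)** Let \(m=1\), and put
$$
G=\Phi_O+To_1,\qquad \mathcal E(z)=G(z)-G'(z)z.
$$

We first show that \(\mathcal E\) is bounded. Consider the smooth maps \(f\) for which both \(f'\) and \(f(z)-f'(z)z\) are bounded. This class contains the linear maps and all smooth functions of one variable with compactly supported derivative. It is closed under sums, compositions, and products of bounded members. The thresholds are constant, so the class contains every gate and hence \(G\). Thus \(\|\mathcal E\|\le M\), with \(M\) independent of \(n\) and \(O\).

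For \(\delta>0\), define
$$
\nu(x)=\sqrt{1+\delta^2\|x\|^2},\qquad z=\frac{x}{\nu(x)},\qquad
\widetilde\Phi(x)=\nu(x)G(z)-To_1.
$$
Then \(\|z\|<1/\delta\), and \(dz=\nu^{-1}(I-\delta^2zz^{\mathrm T})dx\), so \(\|dz\|\le\|dx\|\). Differentiation gives
$$
\widetilde\Phi'(x)=G'(z)+\delta^2\mathcal E(z)z^{\mathrm T},
$$
$$
d\widetilde\Phi'=G''(z)[dz]\,(I-\delta^2zz^{\mathrm T})+\delta^2\mathcal E(z)\,dz^{\mathrm T}.
$$
Choose \(\delta\), independently of \(n\) and \(O\), so that
$$
\delta M\le\mu_0/2,\qquad\delta^2M\le\rho_0,\qquad\delta\le\mu_0/(4T).
$$
Then \(\widetilde\Phi\) satisfies (2) with constants \((\mu_0/2,2L_0,2\rho_0,T)\).

We claim that
$$
|\langle o_N,z\rangle|<1\ \Longrightarrow\ \|\widetilde\Phi(x)\|>T/2. \tag{A3}
$$
If \(\nu\le3/2\), Lemma 3(b) gives \(|\langle o_1,\widetilde\Phi(x)\rangle|>T-\frac32s_*>T/2\). If \(\nu>3/2\), then \(\|x\|>1/\delta\), and \(\|\widetilde\Phi(x)\|\ge\frac12\mu_0\|x\|-T>T\).

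Now draw \(O\) uniformly, and consider a randomized method with at most \(N-1\) calls. After padding with dummy calls, treat its output as query \(N\). Let \(z^t\) be the image of query \(t\) under \(x\mapsto z\).

In an auxiliary run, answer query \(t\) with \(G\) replaced by
$$
G^t(z)=z+\sum_{i\le t}o_i\big(g_i(\omega_1,\dots,\omega_t,0,\dots,0)-\omega_i\big),
$$
where \(\omega_i=\langle o_i,z\rangle\) and \(g=\Phi+Te_1\). In this run, \(z^t\) depends only on the random seed and on \(o_1,\dots,o_{t-1}\). Conditionally on these, each \(o_i\) with \(i\ge t\) is uniform on the unit sphere of a subspace of dimension at least \(n-N\). Hence
$$
\mathbb E\langle o_i,z^t\rangle^2\le\frac1{\delta^2(n-N)}.
$$

Take \(n\ge N+10N^2/\delta^2\). By Markov's inequality and the union bound, with probability at least \(9/10\),
$$
|\langle o_i,z^t\rangle|<1\qquad\text{for all }1\le t\le i\le N.
$$
On this event, Lemma 3(a) shows that \(G^t\) and \(G\) coincide near \(z^t\) for every \(t\). The auxiliary run is then the true run, and its output fails by (A3). For some fixed \(O\), the success probability is therefore at most \(1/10\). ∎

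## REFERENCES

1. M. S. Alkousa, A. V. Gasnikov, D. M. Dvinskikh, D. A. Kovalev, and F. S. Stonyakin, "Accelerated methods for saddle-point problem," Comput. Math. Math. Phys. **60** (2020).
2. I. Podlipnova, I. Dorofeev, Yu. Dorn, N. T. Nguyen, I. Fomin, and A. Gasnikov, "Optimal oracle complexity of saddle-point problems with nonlinear coupling," arXiv:2612.50851.
3. E. Borodich, A. Gasnikov, and D. Kovalev, "On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: Lower bounds and optimal algorithms," ICML (2025).
4. J. Abernethy, K. A. Lai, and A. Wibisono, "Last-iterate convergence rates for min-max optimization: Convergence of Hamiltonian gradient descent and consensus optimization," ALT (2021).
5. A. S. Nemirovsky, "Information-based complexity of linear operator equations," J. Complexity **8** (1992).
6. Yu. Nesterov, "Modified Gauss–Newton scheme with worst case guarantees for global performance," Optim. Methods Software **22** (2007).
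7. B. Polyak and A. Tremba, "New versions of Newton method: Step-size choice, convergence domain and under-determined equations," Optim. Methods Software **35** (2020).
8. D. Drusvyatskiy and C. Paquette, "Efficiency of minimizing compositions of convex functions and smooth maps," Math. Program. **178** (2019).
9. Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," Math. Program. **184** (2020).
10. P. Yue, C. Fang, and Z. Lin, "On the lower bound of minimizing Polyak–Łojasiewicz functions," COLT (2023).
11. H. Su, L. Zhang, and J. Zhao, "First-order optimization under uniform nondegeneracy: Geometry, computation, and information," arXiv:2609.06946.
12. H. Li, Y. Tian, J. Zhang, and A. Jadbabaie, "Complexity lower bounds for nonconvex-strongly-concave min-max optimization," NeurIPS (2021).
13. S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, and N. He, "The complexity of nonconvex-strongly-concave minimax optimization," UAI (2021).
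14. P. W. Jones, "Rectifiable sets and the traveling salesman problem," Invent. Math. **102** (1990).
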